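\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=28mm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\M}{\mathcal M}
\newcommand{\F}{\mathcal F}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Z}{\mathcal Z}
\newcommand{\gmodels}{\models_{\mathrm g}}
\newcommand{\nil}{[\,]}

\title{On program answers, ambiguity\\ and least Herbrand models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We weaken Drabent's sufficient condition for a query true in the least
Herbrand model of a definite program to be an answer of the program.
As a consequence, if no ground atom has more than $d$ refutations, then $d$
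constants absent from the program suffice for all queries ($d+1$ if the program
contains no constant). These numbers are optimal. We also find the exact
condition for an arbitrary query when only the function symbols of the program
are known. If truth in the model is read as entailment of all ground instances,
the new sufficient condition applies to all first order theories without
equality, and to Horn clause theories with equality.
\end{abstract}

\section{Introduction}

Let $P$ be a definite program with the least Herbrand model $\M_P$, and let $Q$
be a query, with its variables understood as universally quantified. Reasoning
about the answers of $P$ by means of $\M_P$ relies on the equivalence
\begin{equation}\label{eq}
  \M_P\models Q \quad\text{iff}\quad P\models Q .
\end{equation}
It may fail when the language has too few function symbols. If the constant $a$
is the only one, then $p(X)$ is true in the least Herbrand model of $\{p(a)\}$
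without being a consequence of this program \citep[Exercise 4.5]{Doets}.

For finite programs, infinitely many constants guarantee (\ref{eq})
\citep{Maher}. The most general condition that we know of is due to
\citet[Th.~13]{Drabent16}. He proved (\ref{eq}) assuming that
\begin{itemize}
\item the language has a non-constant function symbol which is not in $P$, or
\item for every atom $A$ of $Q$, the constants occurring in neither $P$ nor $A$
  are at least as many as the variables of $A$.
\end{itemize}
He also proved that this is necessary if nothing is known about $P$ except its
function symbols, provided that the atoms of $Q$ have distinct predicate symbols
(Prop.~15 there). An assumption of the same form appears in later work
\citep[Lemma~12]{Drabent25}. In the second alternative the number of constants
grows with the query, so no finite supply of them covers all queries.

This paper strengthens Drabent's theorem in three ways, combined in
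Theorem~\ref{th:main}.

First, the number of variables of the query can be replaced by a measure of the
ambiguity of the program. Suppose that $P$ contains a constant and that each
ground atom has at most $d$ refutations under the Prolog selection rule. Then
$d$ constants absent from $P$ give (\ref{eq}) for \emph{all} queries. For an
unambiguous program one constant is enough. For the queries in which the
additional constants do not occur, $c$ such constants suffice as soon as
$d<\binom{c+2}{2}$. When the program uses all the non-constant function symbols
of the language, both bounds are exact (Theorem~\ref{th:ambiguity}). They come
from a local condition, concerning a single ground atom for each atom of the
query.

Second, a condition is needed only for some atoms of the query. This yields a
criterion in terms of the function symbols of $P$ which is necessary and
sufficient for every query (Theorem~\ref{th:symbols}). For queries with repeated
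predicate symbols, Drabent's condition turns out not to be necessary.

Third, the sufficient condition is not confined to definite programs. The left
side of (\ref{eq}) says that $P$ entails all ground instances of $Q$. In this
form we prove the equivalence for arbitrary first order theories without
equality, and for Horn clause theories with equality. Drabent's proof replaces
terms with new main symbols by variables, and he points out that this step is
unsound in the presence of equality. We modify a countermodel instead.

\paragraph{Related problems.}
For programs consisting of facts, (\ref{eq}) is a question about covering the
ground instances of an atom by those of other atoms; see \citet{LM}. It is known
that, in a language with more than $m$ function symbols, an atom covered by $m$
atoms is an instance of one of them \citep{ASO}. That result bounds the total
number of covering atoms. A recursive program usually has infinitely many most
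general answers, and we bound only how many of them meet at one ground atom.

For equational specifications, (\ref{eq}) with the initial model in place of
$\M_P$ is called $\omega$-completeness \citep{BH}. Free function symbols have
been used to obtain ground solutions of disunification problems \citep{BS}, and
we make no claim of novelty for the purely equational case of
Lemma~\ref{lem:function} below. Adding a new function symbol to the language is
also a known device in the semantics of negation \citep{VRS}.

\paragraph{Preliminaries.}
We follow the notation of \citet{Apt}. The set $\F$ of function symbols of the
underlying language contains at least one constant; predicate symbols of all
arities are available. A \emph{theory} is a set of first order formulae, whose
free variables are read universally. It may use equality, which is interpreted
as identity. A \emph{query} is a finite conjunction of atoms, and it is an
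\emph{answer} of a theory $T$ if it is a logical consequence of $T$. A
\emph{program} is a possibly infinite set of definite clauses. Programs, and the
queries considered for programs, do not contain equality.

We write $T\gmodels Q$ when every ground instance of $Q$ is an answer of $T$. As
(\ref{eq}) holds for ground queries \citep[Th.~4.30]{Apt}, for a program $P$ we
have
\[
  \M_P\models Q \quad\text{iff}\quad P\gmodels Q .
\]
Instances and unifiers are always syntactic, and $B\preceq D$ means that $D$ is
an instance of $B$. We use the \emph{theorem on constants} \citep{Shoenfield}:
if $V_1,\ldots,V_m$ are distinct variables and $a_1,\ldots,a_m$ are distinct
constants occurring in neither $T$ nor $D$, then $T\models D$ iff
$T\models D\{V_1/a_1,\ldots,V_m/a_m\}$.

Section~\ref{sec:def} defines the quantities in which the results are stated.
Section~\ref{sec:constants} deals with new constants and contains the central
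counting argument. Section~\ref{sec:function} deals with a new non-constant
function symbol. Section~\ref{sec:char} states the sufficient condition and
proves the matching necessity results.

\section{Definitions}\label{sec:def}

We need a way to count derivations, a semantic counterpart of this count, and a
threshold to compare them with.

A \emph{proof tree} for a program $P$ is a finite ordered tree in which every
node carries an atom $H$ and a clause of $P$, such that $H\gets B_1,\ldots,B_m$
is an instance of the clause, where $B_1,\ldots,B_m$ are the atoms at the
children of the node. An atom, ground or not, is an answer of $P$ iff it is at
the root of a proof tree \citep{Clark,DM}. Erasing the atoms leaves the
\emph{skeleton} of the tree. For a ground atom $G$, let $r_P(G)$ be the number
of skeletons of proof trees with root $G$. A skeleton read in preorder is the
sequence of clauses used in a refutation under the Prolog selection rule, so
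$r_P(G)$ is the number of successful branches of the corresponding SLD-tree. We
say that $P$ has \emph{ambiguity at most} $d$ if $r_P(G)\le d$ for every ground
atom $G$.

Now let $T$ be a theory. Fix a set $C$ of constants not occurring in $T$, not
necessarily all such constants, and call them \emph{spare}. The following
notation always refers to the atom $A$ under discussion.
\begin{itemize}
\item $\Y$ is the set of variables of $A$, and $k=|\Y|$.
\item $b_1,\ldots,b_n$ are the distinct spare constants occurring in $A$.
\item $l$ is the number, possibly infinite, of the remaining spare constants.
\item $A^\circ$ results from $A$ by replacing $b_1,\ldots,b_n$ by distinct new
  variables $Z_1,\ldots,Z_n$, and $\Z=\{Z_1,\ldots,Z_n\}$.
\end{itemize}
Thus $A^\circ$ is the generalization of $A$ for $\F\setminus C$ in the sense of
\citet{Drabent16}. By the theorem on constants, $T\models A$ iff
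$T\models A^\circ$.

A \emph{test} for $A$ is a substitution $\gamma$ mapping each variable of
$\Y\cup\Z$ to a ground term without spare constants. It is \emph{uniform} if all
these terms are equal. The \emph{multiplicity} $\mu_T(A,\gamma)$ is the least
size of a set $\mathcal B$ of atomic answers of $T$ such that each answer $D$
with $A^\circ\preceq D\preceq A^\circ\gamma$ is an instance of a member of
$\mathcal B$.

For $S\subseteq\Y$, an \emph{$S$-pair} is an unordered pair $\{V,V'\}$ of
distinct variables with $V\in S$ and $V'\in S\cup\Z$. We put
\begin{align*}
  w_\gamma(S) &= |S| + \text{the number of $S$-pairs $\{V,V'\}$ with }
                 V\gamma=V'\gamma,\\
  \nu(A,\gamma) &= \min\{\, w_\gamma(S) \mid S\subseteq\Y,\ |S|=l+1 \,\}.
\end{align*}
We call $\nu(A,\gamma)$ the \emph{threshold}; it is $\infty$ if $k\le l$. If
$k>l$, then a set $S$ of size $l+1$ has $\binom{l+1}{2}+(l+1)n$ $S$-pairs, and
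hence
\begin{equation}\label{eq:N}
  l+1\ \le\ \nu(A,\gamma)\ \le\ N(l,n), \qquad\text{where}\quad
  N(l,n)=\binom{l+1}{2}+(l+1)(n+1).
\end{equation}
Every uniform test attains the upper bound. Note that $N(l,n)\ge l+n+1$, and
that $N(0,c)=c+1$ and $N(c,0)=\binom{c+2}{2}$.

\begin{example}
Let $C=\{a,b,e\}$ and $A=p([a,X_1],X_2,X_3,X_4)$. Then $k=4$, $n=1$, $l=2$ and
$A^\circ=p([Z_1,X_1],X_2,X_3,X_4)$. The threshold is $9$ for the test mapping
every variable to $\nil$, and $3$ for a test with five distinct values.
\end{example}

\section{On answers and spare constants}\label{sec:constants}

In this section we show that if an atom is not an answer although all its ground
instances are, then its multiplicity is large for every test. The theory $T$ is
arbitrary and may contain equality. Three auxiliary lemmas come first.

\begin{lemma}\label{lem:skeleton}
If $P$ is a program and $\gamma$ is a test for $A$, then
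$\mu_P(A,\gamma)\le r_P(A^\circ\gamma)$.
\end{lemma}

\begin{proof}
Let $\tau$ be the skeleton of a proof tree with root $A^\circ\gamma$. Rename the
clauses at its nodes apart from each other and from $A^\circ$. Equate $A^\circ$
with the head of the root clause, and each body atom with the head of the clause
at the corresponding child. The instances of $A^\circ$ having a proof tree with
skeleton $\tau$ are exactly the atoms $A^\circ\delta$, where $\delta$ unifies
these equations. So the equations have an mgu $\theta$, the atom
$B_\tau=A^\circ\theta$ is an answer, and all these atoms $A^\circ\delta$ are
instances of $B_\tau$.

Let $D$ be an answer with $A^\circ\preceq D\preceq A^\circ\gamma$. A proof tree
for $D$ can be instantiated to one for $A^\circ\gamma$. Hence its skeleton is
one of the skeletons $\tau$ above, and $B_\tau\preceq D$. So the atoms $B_\tau$
form a set $\mathcal B$ as in the definition of multiplicity.
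\end{proof}

\begin{lemma}\label{lem:few}
Assume $T\gmodels A$. Let $\chi$ be a substitution without spare constants whose
domain is a subset of $\Y$. If $D=A^\circ\chi$ has at most $l$ variables outside
$\Z$, then $T\models D$. In particular, $k\le l$ implies $T\models A^\circ$.
\end{lemma}

\begin{proof}
Let $\rho$ map each $Z_j$ to $b_j$, and the other variables of $D$ to distinct
spare constants not occurring in $A$. As $Z_j\chi\rho=b_j$ for each $j$, the
atom $D\rho$ is a ground instance of $A$. So $T\models D\rho$. Neither $T$ nor
$D$ contains spare constants, so $T\models D$ by the theorem on constants. For
the last claim take the empty substitution as $\chi$.
\end{proof}

The next lemma is a special case of anti-unification \citep{Plotkin}.

\begin{lemma}\label{lem:separate}
Let $B,D$ be atoms and $\alpha,\beta$ substitutions such that
\begin{enumerate}
\item[(i)] for each variable $V$ of $D$, at least one of $V\alpha,V\beta$ is a
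  variable, and
\item[(ii)] for any distinct variables $V,V'$ of $D$, we have
  $V\alpha\ne V'\alpha$ or $V\beta\ne V'\beta$.
\end{enumerate}
If $B\preceq D\alpha$ and $B\preceq D\beta$, then $B\preceq D$.
\end{lemma}

\begin{proof}
Rename $B$ apart from $D$. The restrictions of $\alpha$ and $\beta$ to the
variables of $D$ extend to unifiers of $B$ and $D$. So there are an mgu $\theta$
of $B,D$ and substitutions $\alpha',\beta'$ such that $V\alpha=V\theta\alpha'$
and $V\beta=V\theta\beta'$ for each variable $V$ of $D$. The terms $V\theta$ are
variables by (i), and are distinct by (ii). Thus $B\theta=D\theta$ is a variant
of $D$.
\end{proof}

We now prove the central lemma. Its proof adapts the familiar observation that
in a colouring of a graph with fewest colours, any two colour classes are joined
by an edge.

\begin{lemma}\label{lem:central}
If $T\gmodels A$ and $T\not\models A^\circ$, then
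$\mu_T(A,\gamma)\ge\nu(A,\gamma)$ for every test $\gamma$ for $A$.
\end{lemma}

\begin{proof}
Call a substitution $\chi$ \emph{admissible} if its domain is a subset of $\Y$
and, for each $V\in\Y$, the term $V\chi$ is either $V\gamma$ or a variable
$V'\in\Y\cup\Z$ with $V'\gamma=V\gamma$. For such $\chi$ we have
$A^\circ\chi\gamma=A^\circ\gamma$, and so
$A^\circ\preceq A^\circ\chi\preceq A^\circ\gamma$.

The empty substitution is admissible and $A^\circ$ is not an answer. So we may
choose an admissible $\chi$ such that $D=A^\circ\chi$ is not an answer and,
subject to this, $D$ has as few variables as possible. The set of variables of
$D$ is $S\cup\Z$ for some $S\subseteq\Y$. By Lemma~\ref{lem:few}, $|S|\ge l+1$.
As $w_\gamma$ is monotone under inclusion, $w_\gamma(S)\ge\nu(A,\gamma)$.

Let $E$ consist of the following $w_\gamma(S)$ substitutions:
\begin{itemize}
\item $\{V/V\gamma\}$, for each $V\in S$;
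\item one substitution $\{V/V'\}$ with $V\in S$, for each $S$-pair $\{V,V'\}$
  with $V\gamma=V'\gamma$.
\end{itemize}
For $\alpha\in E$ the substitution $\chi\alpha$ is admissible, and $D\alpha$ has
fewer variables than $D$. Hence $D\alpha$ is an answer, and
$A^\circ\preceq D\alpha\preceq A^\circ\gamma$.

A given variable is mapped to a non-variable term by at most one member of $E$.
Two given distinct variables are mapped to the same term by at most one member
of $E$. So any two distinct $\alpha,\beta\in E$ satisfy (i) and (ii) of
Lemma~\ref{lem:separate}. If $D\alpha$ and $D\beta$ were instances of one answer
$B$, then $D$ would be an instance of $B$ and thus an answer, which it is not.
Therefore any set $\mathcal B$ as in the definition of multiplicity has at least
$|E|=w_\gamma(S)$ members.
\end{proof}

\begin{remark}
If $A$ is an answer then $\mu_T(A,\gamma)=1$, as witnessed by $\{A^\circ\}$. So
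under $T\gmodels A$ the multiplicity is either $1$ or at least $\nu(A,\gamma)$.
Note also that the proof uses $T\gmodels A$ only for the instances in which each
variable $V$ is replaced by $V\gamma$ or by a spare constant. For finite $C$
there are $(|C|+1)^k$ of them.
\end{remark}

\section{On answers and a new function symbol}\label{sec:function}

This section treats a non-constant function symbol $f$ that is absent from the
theory. We reinterpret $f$ in a countermodel so that the elements falsifying the
query become values of ground terms. Since $f$ may occur in the query, we first
make room for this by a standard duplication of elements.

\begin{lemma}\label{lem:function}
Let $T$ be a theory without equality, or a set of Horn clauses possibly with
equality. Assume that some non-constant symbol $f\in\F$ does not occur in $T$.
Then $T\gmodels A$ implies $T\models A$, for every atom $A$.
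\end{lemma}

\begin{proof}
Let $A$, with variables $X_1,\ldots,X_k$, be false in a model $I$ of $T$ under a
variable assignment $v$. We construct a model of $T$ in which a ground instance
of $A$ is false. If $I$ has one element then $I$ is such a model, so assume that
it has at least two.

\emph{Step 1.} There are a model $J$ of $T$ and a homomorphism $h\colon J\to I$
under which each element of $I$ has infinitely many preimages. Indeed, Horn
clauses are preserved by direct powers, so for them we take $J=I^{\mathbb N}$
and the projection to the first coordinate. If $T$ has no equality, let the
elements of $J$ be the pairs $(x,i)$ with $x$ in $I$ and $i\in\mathbb N$, and
let $h(x,i)=x$. Put $g^J(\vec y)=(g^I(h\vec y),0)$ for each function symbol $g$,
and let $p^J(\vec y)$ hold iff $p^I(h\vec y)$ does, for each predicate symbol
$p$ other than equality. By induction, a formula without equality holds in $J$
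under an assignment $u$ iff it holds in $I$ under $h\circ u$. So $J\models T$.

\emph{Step 2.} Let $a$ be a constant and $x_0=a^J$. Choose $x_1,\ldots,x_k$ in
$J$ so that $x_0,\ldots,x_k$ are distinct and $h(x_i)=v(X_i)$ for $i\ge1$. We
build a finite repetition-free list $L$ of elements of $J$, initially
$x_0,\ldots,x_k$, and a finite partial operation $\hat f$ on $J$, initially
empty. We go through the terms occurring in $A$, each after its proper subterms.
Each term $t$ receives a value $\langle t\rangle$, which is appended to $L$
unless it is already there:
\begin{itemize}
\item $\langle X_i\rangle=x_i$.
\item $\langle g(t_1,\ldots,t_m)\rangle=
  g^J(\langle t_1\rangle,\ldots,\langle t_m\rangle)$ for $g\ne f$ and $m\ge0$.
\item $\langle f(t_1,\ldots,t_m)\rangle=\hat f(\vec y)$, where
  $\vec y=(\langle t_1\rangle,\ldots,\langle t_m\rangle)$. If $\hat f(\vec y)$
  is not yet defined, we define it to be a preimage of $f^I(h\vec y)$ under $h$
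  which is not in $L$.
\end{itemize}
By induction, $h(\langle t\rangle)$ is the value of $t$ in $I$ under $v$.

\emph{Step 3.} Consider the finite partial map $s(y)=\hat f(y,\ldots,y)$. By the
choice of the values of $\hat f$, the map $s$ is injective, no $x_i$ is in its
range, and $s(y)$ comes later than $y$ in $L$. Thus iterating $s$ from $x_i$
ends, possibly after zero steps, at an element $z_i$ at which $s$ is undefined.
The elements $z_0,\ldots,z_k$ are distinct. For if $s^m(x_i)=s^{m'}(x_j)$ with
$m\le m'$, then $x_i=s^{m'-m}(x_j)$, whence $m=m'$ and $i=j$. So we can extend
$\hat f$ by
\[
  \hat f(z_{i-1},\ldots,z_{i-1})=x_i \qquad (i=1,\ldots,k),
\]
and then arbitrarily to a total operation. Let $J'$ be $J$ with this operation
as the interpretation of $f$. As $f$ does not occur in $T$, we have
$J'\models T$.

In $J'$ each $x_i$ is reached from $a^{J'}=x_0$ by iterating
$y\mapsto f^{J'}(y,\ldots,y)$, so it is the value of a ground term $u_i$. Let
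$\sigma=\{X_1/u_1,\ldots,X_k/u_k\}$. For each term $t$ occurring in $A$, the
value of $t\sigma$ in $J'$ is $\langle t\rangle$. The predicates of $J'$ are
those of $J$, and $h$ preserves them, equality included. So if $A\sigma$ were
true in $J'$, then $A$ would be true in $I$ under $v$. Hence $A\sigma$ is false
in $J'$.
\end{proof}

\begin{example}
The lemma fails for non-Horn clauses with equality. Let $\F=\{a,f\}$ with $f$
unary, $T=\{\,p(Y,a),\ p(Y,X)\lor Y=a\,\}$ and $A=p(f(a),X)$. In a model of $T$
with $f(a)\ne a$, the atom $A$ holds by the second clause. In a model with
$f(a)=a$ all ground terms denote $a$, so the ground instances of $A$ hold by the
first clause. Thus $T\gmodels A$. However $A$ is false in the model with domain
$\{0,1\}$ in which $a$ denotes $0$, $f$ is the identity, and $p$ holds for all
pairs except $(0,1)$.
\end{example}

\section{Characterization of answers by ground instances}\label{sec:char}

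We first assemble the sufficient condition and derive its consequences. Then we
show that for programs its numerical bounds cannot be relaxed.

\begin{theorem}[Characterizing answers by ground instances]\label{th:main}
Let $T$ be a theory, $C$ a set of constants not occurring in $T$, and $Q$ a
query. Assume that
\begin{enumerate}
\item[(a)] some non-constant symbol of $\F$ does not occur in $T$, and $T$ has
  no equality or is a set of Horn clauses,
\end{enumerate}
or that each atom of $Q$ is an instance of $A^\circ$ for some atom $A$ of $Q$
such that
\begin{enumerate}
\item[(b)] $k\le l$, or
\item[(c)] $\mu_T(A,\gamma)<\nu(A,\gamma)$ for some test $\gamma$ for $A$.
\end{enumerate}
Then $T\gmodels Q$ iff $T\models Q$. In particular, if $T$ is a program $P$,
then $\M_P\models Q$ iff $P\models Q$.
\end{theorem}

Theorem~13 of \citet{Drabent16} is the special case in which $T$ is a program,
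$C$ consists of all constants not in $T$, and either (a) holds or every atom of
$Q$ satisfies (b).

\begin{proof}
Clearly $T\models Q$ implies $T\gmodels Q$. Assume $T\gmodels Q$; then
$T\gmodels A$ for each atom $A$ of $Q$. Under (a), apply
Lemma~\ref{lem:function} to each atom. Otherwise note that $T\models A^\circ$
for each atom $A$ satisfying (b), by Lemma~\ref{lem:few}, and for each one
satisfying (c), by Lemma~\ref{lem:central}. So every atom of $Q$ is an instance
of an answer.
\end{proof}

\begin{corollary}\label{cor:programs}
Let $P$ be a program and $C$ a finite set of $c$ constants not occurring in $P$.
Assume that the language has a constant outside $C$.
\begin{enumerate}
\item[(i)] Equivalence (\ref{eq}) holds for an atom $A$ if
  $r_P(A^\circ\gamma)\le l$ for some test $\gamma$, or
  $r_P(A^\circ\gamma)<N(l,n)$ for some uniform test $\gamma$.
\item[(ii)] Let $P$ have ambiguity at most $d$. If $d\le c$, then (\ref{eq})
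  holds for all queries. If $d<\binom{c+2}{2}$, then it holds for all queries
  without constants from $C$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (i), either (b) holds, or (c) follows from Lemma~\ref{lem:skeleton} and
(\ref{eq:N}). In (ii), every atom has a uniform test, made of a constant outside
$C$. Apply (i) to each atom of the query, using $N(l,n)\ge l+n+1=c+1$ for the
first claim and $N(c,0)=\binom{c+2}{2}$ for the second.
\end{proof}

\begin{example}
Suppose that no two clause heads of a program have a common instance, and that
in each clause all body variables occur in the head. Then a ground atom has at
most one proof tree. The usual program APPEND is of this kind, and so is its
three-clause variant in \citep[Example~14]{Drabent16}. For the latter,
(\ref{eq}) fails if $\F$ contains only the two list constructors. By
Corollary~\ref{cor:programs}, adding a single constant makes (\ref{eq}) true for
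all queries. In that language Drabent's condition covers only atoms with at most
one variable.

Non-uniform tests help when the ambiguity is unbounded, as in the program
\[
  \mathit{sel}(X,[X|L],L). \qquad
  \mathit{sel}(X,[Y|L],[Y|M])\gets \mathit{sel}(X,L,M).
\]
Let $C=\{a\}$ and $A=\mathit{sel}(t,[X_1,\ldots,X_m],t')$, where the variables
$X_i$ are distinct and $a$ does not occur in $A$. If a test $\gamma$ gives
distinct values to $X_1,\ldots,X_m$, then $r_P(A\gamma)\le 1=l$. So (\ref{eq})
holds for $A$, whatever $m$ is.
\end{example}

\begin{example}
For some finite programs no finite number of constants serves all queries. Let
$P$ consist of the usual two clauses for $\mathit{member}$ and
\[
  p([\,\nil\,|L]). \quad p([\,[H|K]\,|L]). \quad
  p([X|L])\gets \mathit{member}(X,L). \quad p([X|L])\gets p(L).
\]
Let $\F$ consist of the list constructors and $c$ spare constants. A ground list
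of length $c+1$ has a repeated element or an element which is not a spare
constant. So $A=p([X_1,\ldots,X_{c+1}])$ is true in $\M_P$, although it has no
proof tree. For the uniform test $\gamma$ with value $\nil$ we have
$r_P(A\gamma)=(c+1)+\binom{c+1}{2}=\binom{c+2}{2}$. Thus this one program meets
the threshold exactly, for every $c$.
\end{example}

As Theorem~\ref{th:main} admits arbitrary theories without equality, it also
covers queries with connectives and quantifiers. For a formula $\varphi$, let
$T\gmodels\varphi$ mean that $T$ entails each result of substituting ground
terms for the free variables of $\varphi$.

\begin{corollary}\label{cor:formulae}
Let a theory $T$ and a formula $\varphi$ be without equality. Assume that a
non-constant symbol $f\in\F$ does not occur in $T$, and that no bound occurrence
of a variable in $\varphi$ lies within an argument of $f$. Then
$T\gmodels\varphi$ iff $T\models\varphi$. If moreover $T$ is a set of clauses
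and $\varphi$ is existential, then $T\models\varphi$ iff $\varphi$ is true in
all Herbrand models of $T$.
\end{corollary}

\begin{proof}
We can write $\varphi$ as $\psi(\vec t\,)$, where $f$ does not occur in
$\psi(\vec U)$, and $\vec t$ lists the free variables of $\varphi$ and its
maximal terms with main symbol $f$. Add to $T$ the axiom
$q(\vec U)\leftrightarrow\psi(\vec U)$, with a new predicate symbol $q$. Each
model of $T$ expands to a model of the resulting theory, and there
$q(\vec t\,)$ is equivalent to $\varphi$. So the first claim is
Theorem~\ref{th:main}(a) for this theory and the query $q(\vec t\,)$.

For the second claim, let $\sigma$ ground the free variables of $\varphi$. The
theory $T\cup\{\neg\varphi\sigma\}$ is universal and has no equality, so it has
a model iff it has a Herbrand model. Hence $T\gmodels\varphi$ iff $\varphi$ is
true in all Herbrand models of $T$.
\end{proof}

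The assumption on bound variables is needed. For $\F=\{a,f\}$ and
$P=\{p(a,W),\ p(X,X)\}$, the formula $\exists W\,p(X,f(W))$ is true in $\M_P$,
but it becomes false in the least Herbrand model once a constant is added to the
language.

\paragraph{Necessity.}
For $F\subseteq\F$, an \emph{$F$-program} is a program whose set of function
symbols is exactly $F$. If $\F\setminus F$ contains a non-constant symbol or
infinitely many constants, then (\ref{eq}) holds for all $F$-programs and all
queries, by (a) or (b). So in the rest of this section we assume that
\begin{equation}\label{eq:setting}
  C=\F\setminus F \ \text{ is a finite set of constants, and } c=|C|.
\end{equation}
All the programs constructed below are finite when $F$ is.

Let $A$ be an atom with $k>l$, and let $S\subseteq\Y$ have $l+1$ elements. The
program $P(A,S)$ consists of the following facts:
\begin{itemize}
\item one fact $A^\circ\{V/V'\}$ for each $S$-pair $\{V,V'\}$;
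\item one fact $A^\circ\{V/g(\vec U)\}$ for each $V\in S$ and $g\in F$, where
  $\vec U$ is a possibly empty tuple of distinct new variables.
\end{itemize}
This is the program from the proof of Prop.~15 of \citet{Drabent16}, reduced to
the facts that concern $S$.

\begin{lemma}\label{lem:program}
The program $P=P(A,S)$ is an $F$-program with $\M_P\models A$ and
$P\not\models A$. It has ambiguity at most $N(l,n)$, and
$r_P(A^\circ\gamma)=w_\gamma(S)$ for every test $\gamma$ for $A$.
\end{lemma}

\begin{proof}
No spare constant occurs in $P$, and each symbol of $F$ does, as
$S\ne\emptyset$. The atomic answers of $P$ are the instances of its facts, and
all of them have the form $A^\circ\delta$. An atom $A^\circ\delta$ is an
instance of $A^\circ\{V/V'\}$ iff $V\delta=V'\delta$. It is an instance of
$A^\circ\{V/g(\vec U)\}$ iff $V\delta$ has the main symbol $g$. Hence $A^\circ$
is not an answer, and neither is $A$. Also, a ground atom is an instance of at
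most one fact for each $S$-pair and at most one fact of the second kind for each
$V\in S$. This gives the bound $N(l,n)$. For a test $\gamma$ each $V\gamma$ has
its main symbol in $F$, so the number of facts matching $A^\circ\gamma$ is
$w_\gamma(S)$.

A ground instance of $A$ is an atom $A^\circ\delta$ with $Z_j\delta=b_j$ for all
$j$. If $V\delta$ has its main symbol in $F$ for some $V\in S$, then a fact of
the second kind applies. Otherwise $\delta$ maps the $c+1$ variables of
$S\cup\Z$ into $C$, so two of them have the same value. They are not both in
$\Z$, so a fact of the first kind applies. Thus $\M_P\models A$.
\end{proof}

It follows that the threshold in (c) is exact for every atom and every test.

\begin{proposition}\label{prop:threshold}
Assume (\ref{eq:setting}). For each atom $A$ with $k>l$ and each test $\gamma$
for $A$, there is an $F$-program $P$ such that $\M_P\models A$,
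$P\not\models A$, and $\mu_P(A,\gamma)=r_P(A^\circ\gamma)=\nu(A,\gamma)$.
\end{proposition}

\begin{proof}
Take $P=P(A,S)$ for a set $S$ attaining the minimum that defines
$\nu(A,\gamma)$. Lemmas~\ref{lem:central}, \ref{lem:skeleton} and
\ref{lem:program} give
$\nu(A,\gamma)\le\mu_P(A,\gamma)\le r_P(A^\circ\gamma)=\nu(A,\gamma)$.
\end{proof}

The next theorem settles the case in which only $F$ is known. It makes no
assumption on the predicate symbols of the query.

\begin{theorem}\label{th:symbols}
Assume (\ref{eq:setting}), and let $Q$ be a query. Equivalence (\ref{eq}) holds
for $Q$ and all $F$-programs iff each atom of $Q$ is an instance of $A^\circ$
for some atom $A$ of $Q$ with $k\le l$.
\end{theorem}

\begin{proof}
Sufficiency is part of Theorem~\ref{th:main}. Suppose that the condition fails
for an atom $A_0$ of $Q$. Consider the atoms $A$ of $Q$ with
$A^\circ\preceq A_0$; the atom $A_0$ is one of them. Choose such an $A$ for
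which $B=A^\circ$ is maximally general. By our supposition $k>l$, so $B$ has
$k+n>c$ variables. As $B$ contains no spare constants, the program $P(B,S)$ is
defined for a set $S$ of $c+1$ of these variables. Let
\[
  P = P(B,S)\ \cup\ \{\,H^\circ \mid H \text{ is an atom of $Q$ and }
      B\not\preceq H\,\}.
\]
This is an $F$-program. By Lemma~\ref{lem:program}, $\M_P\models B$. Each atom
of $Q$ is an instance of $B$ or of an added fact, so $\M_P\models Q$.

Suppose that $P\models Q$. Then $P\models A$, hence $P\models B$, so $B$ is an
instance of a fact of $P$. By Lemma~\ref{lem:program} this fact is not in
$P(B,S)$. Thus $H^\circ\preceq B\preceq A_0$ for an atom $H$ of $Q$ with
$B\not\preceq H$. By the choice of $A$, the atoms $H^\circ$ and $B$ are
variants. Hence $B\preceq H$, a contradiction.
\end{proof}

For instance, let $\F=\{a,g\}$ and $F=\{g\}$. For $Q=p(a),\,p(g(X,Y))$
equivalence (\ref{eq}) holds for all $F$-programs, although the second atom
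violates Drabent's condition.

Finally we determine the number of constants needed when a bound on the
ambiguity is known as well.

\begin{theorem}\label{th:ambiguity}
Assume (\ref{eq:setting}). Let $d\ge1$, and let $\mathcal K$ be the class of
$F$-programs of ambiguity at most $d$.
\begin{enumerate}
\item[(i)] Equivalence (\ref{eq}) holds for all $P\in\mathcal K$ and all queries
  iff $c\ge d$ and $\F$ has at least $d+1$ constants.
\end{enumerate}
If $F$ contains a constant, then moreover:
\begin{enumerate}
\item[(ii)] It holds for all $P\in\mathcal K$ and all queries without spare
  constants iff $d<\binom{c+2}{2}$.
\item[(iii)] For a query $Q$ whose atoms have distinct predicate symbols, it
  holds for all $P\in\mathcal K$ iff each atom of $Q$ satisfies $k\le l$ or
  $d<N(l,n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(iii) Each atom has a uniform test, so sufficiency follows from
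Theorem~\ref{th:main}(b) and Corollary~\ref{cor:programs}(i). Suppose that an
atom $A$ of $Q$ has $k>l$ and $d\ge N(l,n)$. Take a program $P(A,S)$ and add the
facts $H^\circ$ for the other atoms $H$ of $Q$. The predicate symbols are
distinct, so by Lemma~\ref{lem:program} the resulting program $P$ is in
$\mathcal K$, with $\M_P\models Q$ and $P\not\models A$.

(ii) Sufficiency is Corollary~\ref{cor:programs}(ii). For necessity apply (iii)
to $p(X_1,\ldots,X_{c+1})$.

(i) For sufficiency apply Corollary~\ref{cor:programs}(ii) to a $d$-element
subset of $C$; by assumption the language has a constant outside this subset.
For necessity let $C=\{b_1,\ldots,b_c\}$ and $A=p(b_1,\ldots,b_c,X)$. If $F$
contains a constant, then (iii) applied to $A$ gives $d<N(0,c)=c+1$. So
$c\ge d$, and $\F$ has at least $c+1\ge d+1$ constants.

If $F$ contains no constant, then $c\ge1$ and we have to show that $c>d$. Write
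$\vec Z$ for $Z_1,\ldots,Z_c$ and consider the $F$-program $P$ with the clauses
\[
  p(\vec Z,Z_j) \quad (j=1,\ldots,c), \qquad\quad
  p(\vec Z,g(U_1,\ldots,U_m))\gets p(\vec Z,U_1) \quad (g\in F).
\]
The leftmost leaf of any ground term is some $b_j$, so $\M_P\models A$. As $A$
is not an instance of any clause head, $P\not\models A$. A proof tree for a
ground atom $p(t_1,\ldots,t_c,u)$ descends along the leftmost branch of $u$ and
ends with the $j$-th fact, for some $j$, at a subterm equal to $t_j$. The
subterms along a branch are distinct, so $j$ determines the tree. Hence $P$ has
ambiguity at most $c$. As $P$ violates (\ref{eq}), it is not in $\mathcal K$,
and so $c>d$.
\end{proof}

\section{Conclusion}

For a program of bounded ambiguity, finitely many additional constants make the
least Herbrand model characterize all the answers. If the program contains a
constant and has ambiguity at most $d$, then $d$ of them suffice, and
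$\lfloor\sqrt{2d}\rfloor$ suffice for the queries not mentioning them. The exact
worst-case numbers are given by Theorem~\ref{th:ambiguity}. When only the
function symbols of the program are known, Theorem~\ref{th:symbols} gives the
exact condition for every query. The sufficient condition behind these results
holds also for arbitrary theories without equality and for Horn clauses with
equality.

We have not determined the largest admissible ambiguity for an individual query
with repeated predicate symbols, nor the analogues of
Theorem~\ref{th:ambiguity}(ii) and (iii) for programs without constants.

\end{document}
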